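# How Many Preferences? An Exact Error Threshold and the Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst sees choices made by imperfect maximization of $K$ unknown preferences over $N$ alternatives. How much error can she tolerate, and how many observations does she need, in order to learn $K$? Liang (2019) states a sufficient condition for asymptotic recovery. In the same model, I (a) replace it with a condition that is necessary and sufficient; (b) determine the minimax sample size up to a universal constant, over a wide range of parameters; and (c) recover $K$ in polynomial time under a weakening of the original condition. The estimators are not Liang's. An example shows that her penalized rule can be inconsistent under the hypotheses of her main theorem.

## 1 Introduction

Consider a decision-maker who holds $K$ preferences. In each choice problem he sets out to maximize one of them, and he errs with probability at most $p$. An analyst records $n$ of his choices and wishes to infer $K$.

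Liang (2019) introduced this problem.[^1] Her rule minimizes $k+\varepsilon_k/(\tilde pn)$, where $\varepsilon_k$ is the least number of observations left unexplained by $k$ preferences and $\tilde p$ is a tuning parameter. Her analysis rests on *$K$-violations of IIA*. These are sets of $K$ observations whose chosen alternatives are distinct and belong to all $K$ menus. The *differentiation parameter* $d$ is the limiting number of disjoint $K$-violations per observation in error-free data. Her Theorem 1 states that the rule recovers $K$ as $n\to\infty$ whenever
$$p\le \tilde p\le d(1-p)^K. \tag{1}$$

This condition forces $p\le 1/K$. It allows no error at all when the data contain no $K$-violations, and it says nothing about how large $n$ must be. This paper improves the result in three ways.

*The exact threshold.* I define a separation parameter $\Gamma\ge d$, and give an estimator that recovers $K$ whenever $p\le\tilde p<(1-p)\Gamma$. For every underlying model with $K\ge2$, recovery cannot be guaranteed once $p\ge(1-p)\Gamma$. In the model of Kalai et al. (2002), the tolerable error is any $p<1/2$, whatever the value of $K$.

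*The sample size.* Suppose that any $K-1$ preferences leave a fraction at least $s$ of the error-free choices unexplained, and that $p\le s/2$. Then of order
$$\frac{KN}{s}\log\min\{N,1/s\}$$
observations suffice, although there are exponentially many menus. For $K\ge3$, $N\ge\max\{100K,K^2\}$ and $s\le1/(10K)$, no estimator improves on this by more than a constant factor, even if there are no errors. This lower bound is the main construction of the paper.

*Computation.* Computing $\varepsilon_k$ is NP-hard. A semidefinite relaxation nevertheless recovers $K$ in polynomial time whenever $p\le\tilde p<(1-p)d$.

Section 2 shows why a new estimator is needed. Sections 3 and 4 describe the framework and the estimator, and Sections 5 and 6 state the results. Proofs are in the appendix.

[^1]: All statements about that paper refer to its version of August 15, 2018.

## 2 Example

Let $X=\{a,x,y,z\}$ and $0<w\le1/20$. There are three preferences. $P_0$ ranks $a$ first, while $P_1=(x,z,y,a)$ and $P_2=(y,z,x,a)$, listed from best to worst.

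Errors occur only at the menu $X$. There, with probability $p=w/(1-4w)$, the preference $P_0$ is replaced by one that ranks $z$ first. Observations have the following frequencies.

| Observation | $(a,X)$ | $(x,X)$ | $(y,X)$ | $(z,\{a,x,z\})$ | $(z,\{a,y,z\})$ | $(z,X)$ |
|---|---|---|---|---|---|---|
| Source | $P_0$ | $P_1$ | $P_2$ | $P_2$ | $P_1$ | error |
| Without errors | $1-4w$ | $w$ | $w$ | $w$ | $w$ | $0$ |
| With errors | $1-5w$ | $w$ | $w$ | $w$ | $w$ | $w$ |

The first, second and fourth observations form a 3-violation, as do the first, third and fifth. Every 3-violation contains $(x,X)$ or $(y,X)$. Hence $d=2w$, and
$$w<p\le1.25w<2w(15/16)^3\le d(1-p)^3<2w.$$
So (1) describes a nondegenerate interval inside $(w,2w)$.

Each preference explains exactly one of the four choices from $X$. It is therefore optimal to put $a$ first, then to add a preference with $z$ first, and then preferences with $x$ and $y$ first. The limits of $\varepsilon_k/n$ for $k=1,2,3,4$ are $5w,\ 2w,\ w,\ 0$. For every $\tilde p\in(w,3w)$, the limit of $k+\varepsilon_k/(\tilde pn)$ is uniquely minimized at $k=2$.

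Thus **for every $\tilde p$ satisfying (1), the penalized rule converges to 2, although $K=3$**, and Liang's Theorem 1 does not hold as stated. Her Lemma 2 uses $K$-violations to bound $\varepsilon_k-\varepsilon_K$ from below, but they bound only $\varepsilon_k$. The results below show that $K$ is nonetheless recoverable here, and much more widely.

## 3 Conceptual Framework

### 3.1 Choice Model

The model is Liang's. The set $X$ has $N$ alternatives, a *menu* is a nonempty subset of $X$, and a *preference* is a strict linear order on $X$. The decision-maker has a set $\mathcal P$ of $K$ preferences.

A menu $A$ is drawn from a distribution $\pi$. Without errors, he maximizes a preference drawn from a distribution $\mu_A^*$ on $\mathcal P$. With errors, the preference is drawn from $\mu_A=\mu_A^*G_A$. Here $G_A$ is a Markov matrix on the set of all preferences, with diagonal entries at least $1-p$. I call $p\in[0,1)$ the *error bound*.

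Let $\nu^*$ and $\nu$ be the laws of an observation $(x,A)$ without and with errors. The data $D$ consist of $n$ independent draws from $\nu$, and $D_A$ consists of the draws with menu $A$.

A set of preferences $\mathcal Q$ *explains* $(x,A)$ if $x$ is maximal in $A$ for some member of $\mathcal Q$. Write $U(\mathcal Q)$ for the set of observations that it does not explain, and $\varepsilon(D,\mathcal Q)$ for the number of draws in $U(\mathcal Q)$. Set $\varepsilon_k(D)=\min_{|\mathcal Q|\le k}\varepsilon(D,\mathcal Q)$.

Finally, let $g(D)$ be the largest number of disjoint $K$-violations in $D$. Then $d=\liminf_j\mathbb E\,g(D_j^*)/j$, where $D_j^*$ consists of $j$ independent draws from $\nu^*$.

### 3.2 Separation

**Definition 1.** The *average separation* and the *menu separation* are
$$\Delta=\min_{|\mathcal Q|<K}\nu^*(U(\mathcal Q)),\qquad \Gamma=\min_{|\mathcal Q|<K}\ \max_{A:\pi(A)>0}\nu^*(U(\mathcal Q)\mid A).$$

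The empty set is allowed, so both equal 1 when $K=1$. Both are positive exactly when the support of $\nu^*$ cannot be explained by fewer than $K$ preferences.

**Observation 1.** $d\le\Delta\le\Gamma$ *and* $\Delta\le1/K$.

*Example.* Let every $\mu_A^*$ be degenerate, as in Kalai et al. (2002), and let $K$ be the least number of preferences that explain the support of $\nu^*$. Then $\Gamma=1$. A special case is a choice cycle on the three binary menus from $\{x,y,z\}$, sampled uniformly. It has $K=2$, $d=0$, $\Delta=1/3$ and $\Gamma=1$.

## 4 Analysis of the Choice Data

The penalized rule remains valid on a smaller interval than (1).

**Claim 1.** *If $p<\tilde p<(1-p)d-p$, the minimizer of $k+\varepsilon_k(D)/(\tilde pn)$ equals $K$ with probability tending to one.*

This needs roughly $p<d/2$. The factor $1/2$ cannot be increased, since $p/d\to1/2$ in Section 2 as $w\to0$.

I instead select the fewest preferences whose unexplained observations could all be errors. The analyst supplies an upper bound $\tilde p\ge p$ and a confidence parameter $\delta\in(0,1]$. Let
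$$T(j,L)=\tilde pj+\sqrt{2\tilde pjL}+L.$$

**Definition 2.** A nonempty set $\mathcal Q$ of preferences is *admissible* if
$$\varepsilon(D,\mathcal Q)\le T\big(n,\log(4/\delta)\big) \tag{2}$$
and
$$\varepsilon(D_A,\mathcal Q)\le T\big(|D_A|,\log(4n/\delta)\big)\quad\text{for every observed menu }A. \tag{3}$$
The estimator $\hat K$ is the least size of an admissible set.

The set of all preferences is admissible, so $\hat K$ is well defined. It uses no knowledge of $\pi$, $d$, $\Delta$ or $\Gamma$.

## 5 Recovering the Number of Preferences

### 5.1 Main Result

**Theorem 1.** *There is a universal constant $C$ such that the following hold in every model, for every $\tilde p\ge p$.*

*(a) For all $n$ and $\delta$, $\Pr(\hat K>K)\le\delta/2$.*

*(b) If $\tilde p<(1-p)\Gamma$ and $\delta=1/n$, then $\Pr(\hat K=K)\to1$ as $n\to\infty$.*

*(c) Let $K\ge2$ and $0<s\le\Delta$, and suppose $\gamma:=(1-p)s-\tilde p>0$. Then $\Pr(\hat K=K)\ge1-\delta$ whenever*
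$$n\ge C\,\frac{s}{\gamma^2}\Big(KN\log\min\{N,1/s\}+\log(4/\delta)\Big).$$

Part (a) settles the case $K=1$. When $K\ge2$ and $p>0$, every $\tilde p$ satisfying (1) is covered by (b), and also by (c) with $s=d$.

### 5.2 Can More Error Be Tolerated?

**Theorem 2.** *Fix any $(\mathcal P,\pi,\mu^*)$ with $K\ge2$, and suppose $p\ge(1-p)\Gamma$. There are error matrices with bound $p$ for which $\nu$ is also generated by a model with $K-1$ preferences and error bound $p$.*

Call an estimator *conservative* if its probability of overcounting vanishes in every model with error bound $p$. Theorems 1 and 2 show that, for given $(\mathcal P,\pi,\mu^*)$ with $K\ge2$, some conservative estimator recovers $K$ under all errors with bound $p$ if and only if
$$p<\frac{\Gamma}{1+\Gamma}.$$
The single estimator $\hat K$, with $\tilde p=p$ and $\delta=1/n$, attains this threshold in every model.

### 5.3 Can Fewer Observations Suffice?

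**Theorem 3.** *Let $K\ge3$, $N\ge100K$ and $0<s\le1/(10K)$. Suppose*
$$n\le\frac1{12800}\cdot\frac{KN}{s}\log\min\{N/K,1/s\}.$$
*Then every estimator, randomized or not, is wrong with probability greater than $0.4$ in some error-free model on $N$ alternatives that has $\Delta\ge s$ and either $K-1$ or $K$ preferences.*

Consider all models on $N$ alternatives with at most $K$ preferences, $\Delta\ge s$ and error bound $p$. Let $n^*(N,K,s,p)$ be the least sample size at which some estimator is correct with probability at least $2/3$ in each of them.

**Corollary 1.** *If $K\ge3$, $N\ge\max\{100K,K^2\}$, $0<s\le1/(10K)$ and $0\le p\le s/2$, then, with universal implied constants,*
$$n^*(N,K,s,p)=\Theta\Big(\frac{KN}{s}\log\min\{N,1/s\}\Big).$$

The upper bound is Theorem 1 with $\tilde p=p$, for which $\gamma\ge s/3$. The lower bound is Theorem 3 together with $N/K\ge\sqrt N$. In this range, choice errors raise the required sample size by only a constant factor.

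The idea behind Theorem 3 is as follows. Two opposite preferences choose the two ends of any menu along a line, so they miss a choice exactly when it lies between two other alternatives. I force $K-1$ preferences to act as about $K/2$ such pairs. Each pair places each of $\Theta(N)$ alternatives in one of $m$ slots, and every slot rules out a few choices.

A $K$-th preference reveals itself by making some alternative's choices incompatible with all $m$ slots. This is a coupon-collector problem, which accounts for the logarithm. To keep the analyst from detecting the slots earlier by statistical means, the excluded choices also depend on a product of two hidden signs.

## 6 Extension: Recovery in Polynomial Time

Join two observations in $D$ by an edge if they form a 2-violation of IIA. The *theta body* $\mathrm{TH}$ of this graph consists of the $z\in\mathbb R^n$ for which there is a positive semidefinite matrix $Y$, indexed by $0,\dots,n$, with
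$$Y_{00}=1,\qquad Y_{0i}=Y_{ii}=z_i,\qquad Y_{ij}=0\text{ for every edge }ij.$$
Define the relaxed error count
$$\tilde\varepsilon_k(D)=\min_{z\in\mathrm{TH}}\sum_{i=1}^n\max\{0,1-kz_i\}.$$

Compute it to within $1/2$ for $k=1,\dots,n$. Let $\tilde K$ be the least $k$ whose computed value is at most $T(n,\log(4n))+1/2$.

**Theorem 4.** *The estimator $\tilde K$ is computable in time polynomial in $n$ and $N$, uniformly in $K$. If $p\le\tilde p<(1-p)d$, then $\Pr(\tilde K=K)\to1$ as $n\to\infty$.*

## 7 Related Literature

### 7.1 Preference Recovery

The closest work is Liang (2019), to which the model, the question and the parameter $d$ are due. It builds on Houtman and Maks (1985), who fit one preference with errors, and on Kalai et al. (2002), who fit several without errors. Apesteguia and Ballester (2010) show that the latter problem is NP-complete.

Chambers et al. (2021) study recovery of a single preference from finite noisy data. Seshadri and Ugander (2019) prove minimax lower bounds for testing stochastic IIA. I know of no earlier exact error threshold or minimax sample size for the number of preferences in Liang's model.

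### 7.2 Statistics and Optimization

Selecting the simplest model compatible with the data follows Donoho (1988). The argument for Theorem 2 is a menu-by-menu form of a standard one for contaminated data; see Chen et al. (2018). Theorem 1(c) combines standard empirical-process bounds with Fredman's count of set maxima, reported by Graham et al. (1980).

Theorem 3 is a lower bound for distribution-free testing from samples. For other classes, Blais et al. (2021) obtain bounds of order $V/\log V$ in the VC dimension $V$, and Chen et al. (2026) obtain a tight bound for halfspaces. My proof uses the usual second-moment method for mixtures. Hiding a planted solution by removing its low-order correlations is familiar from random constraint satisfaction (Feldman et al., 2018). The new step is to build such a family from preference orderings, with the correct joint dependence on $K$, $N$ and $s$.

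The relaxation in Section 6 is a known type of bound for the largest $k$-colorable subgraph. See Lovász (1979), Grötschel et al. (1988) and Kuryatnikova et al. (2022).

## 8 Conclusion

Menu separation determines how much error an analyst can tolerate when counting preferences. Average separation governs how many observations she needs.

Some questions remain open. Theorem 3 does not cover the test of one preference against two, or the smaller class of models with $d\ge s$. I have not shown that the dependence on $\gamma$ in Theorem 1(c) is optimal as $\gamma/s\to0$. Nor do I claim that the polynomial-time estimator attains the optimal sample size.

# Appendix

## A Proofs from Main Text

### A.1 Preliminaries

Logarithms are natural, and $C_1,C_2,\dots$ are universal constants. Write $\hat\nu$ for the empirical distribution of $D$.

Since $\mu_A\ge(1-p)\mu_A^*$ entrywise, for every $\mathcal Q$ and every menu with $\pi(A)>0$,
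$$\nu(U(\mathcal P)\mid A)\le p,\qquad \nu(U(\mathcal Q)\mid A)\ge(1-p)\,\nu^*(U(\mathcal Q)\mid A). \tag{4}$$

**Lemma 1** (after Fredman). *The sets $U(\{P\})$, as $P$ ranges over all preferences, form a class of VC dimension less than $4N$.*

*Proof.* Fix $j$ observations. I claim that the list of $P$-maxima of their menus is determined by the number of times each alternative appears in it.

Suppose $P$ and $P'$ give the same counts, and let $u$ be a utility function representing $P$. The two lists have the same total utility, and the list for $P$ is weakly better in each entry. So the lists agree.

There are therefore at most $\binom{j+N-1}{N-1}$ lists, and the list determines which observations are explained. For $j=4N$ this number is at most $\binom{5N}{N}\le(5e)^N<2^j$. ∎

I use three published results. In the last two, $\mathcal F$ is a finite class of $[0,1]$-valued functions with $\nu f^2\le q$ for some $q\in(0,1]$, and $Z=\max_{f\in\mathcal F}|\hat\nu f-\nu f|$.

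* **Haussler (1995).** For every probability measure and $\eta\in(0,1]$, a class of sets of VC dimension $V$ has an $\eta$-net in $L_1$ of size at most $e(V+1)(2e/\eta)^V$.

* **Chernozhukov et al. (2014, Corollary 5.1).** Let $\Lambda\ge e$ and $v\ge1$. Suppose $\mathcal F$ has an $\eta$-net in $L_2$ of size at most $(\Lambda/\eta)^v$, for every probability measure and $\eta\in(0,1]$. Then $\mathbb EZ\le C_1\big(\sqrt{qJ/n}+J/n\big)$, where $J=v\log(\Lambda/\sqrt q)$.

* **Bousquet (2002), in a weakened form.** For $L>0$, with probability at least $1-e^{-L}$, we have $Z\le2\,\mathbb EZ+\sqrt{2qL/n}+2L/n$.

### A.2 Proofs of Observation 1 and Claim 1

One preference explains at most one member of a $K$-violation. So if $|\mathcal Q|\le k<K$, then $\varepsilon(D,\mathcal Q)\ge(K-k)g(D)$. Taking expectations under $\nu^*$ gives
$$\nu^*(U(\mathcal Q))\ge(K-k)d. \tag{5}$$
Hence $d\le\Delta$. An average is at most a maximum, so $\Delta\le\Gamma$. Some member of $\mathcal P$ is drawn with overall probability at most $1/K$, and deleting it shows that $\Delta\le1/K$.

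For Claim 1, there are finitely many sets $\mathcal Q$, so $\varepsilon_k(D)/n$ converges almost surely to $e_k:=\min_{|\mathcal Q|\le k}\nu(U(\mathcal Q))$. By (4) and (5), for $k<K$,
$$e_k-e_K\ge(K-k)(1-p)d-p>(K-k)\tilde p.$$
For $k>K$ we have $e_K-e_k\le p<(k-K)\tilde p$. Thus $K$ uniquely minimizes $k\tilde p+e_k$, and the claim follows. ∎

### A.3 Proof of Theorem 1

*Part (a).* Condition on the menus. By (4), the indicators that the observations lie in $U(\mathcal P)$ are independent with means at most $\tilde p$. By Bernstein's inequality, a sum of $j$ of them exceeds $T(j,L)$ with probability at most $e^{-L}$. At most $n$ menus are observed. So $\mathcal P$ is inadmissible with probability at most $\delta/4+n\cdot\delta/(4n)=\delta/2$.

*Part (b).* Fix $\mathcal Q$ with $|\mathcal Q|<K$. By (4), some menu $A$ with $\pi(A)>0$ has $\nu(U(\mathcal Q)\mid A)\ge(1-p)\Gamma>\tilde p$.

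Divide (3) by $|D_A|$. Almost surely, the left side tends to $\nu(U(\mathcal Q)\mid A)$ and the right side tends to $\tilde p$. So $\mathcal Q$ is eventually inadmissible. There are finitely many such $\mathcal Q$, and (a) completes the proof.

*Part (c).* Put $q=(1-p)s$, $L=\log(4/\delta)$ and $H=KN\log\min\{N,1/s\}$. We have $p<s\le1/K\le1/2$, so $s/2\le q\le s$. Also $\gamma\le s$. The bound on $n$ therefore gives
$$\sqrt{s(H+L)/n}\le\gamma/\sqrt C,\qquad (H+L)/n\le\gamma/C. \tag{6}$$
For large $C$, it follows that $T(n,L)/n<\tilde p+\gamma/2=q-\gamma/2$.

Let $\mathcal U=\{U(\mathcal Q):1\le|\mathcal Q|<K\}$. By (4), every $U\in\mathcal U$ has $\nu(U)\ge q$. In view of (a) and (2), it suffices to show that with probability at least $1-e^{-L}$,
$$\hat\nu(U)\ge q-\gamma/2\quad\text{for all }U\in\mathcal U. \tag{7}$$

Suppose first that $N\le1/s$. Then $|\mathcal U|\le(N!)^{K-1}\le e^H$. By the Chernoff bound, (7) fails with probability at most $\exp(H-n\gamma^2/(8q))$. This is at most $e^{-L}$ when $C\ge8$.

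Suppose now that $N>1/s$. Define $f_U=(q/\nu(U))\mathbf 1_U$ and $\mathcal F=\{f_U:U\in\mathcal U\}$. Then
$$0\le f_U\le\mathbf 1_U,\qquad \nu f_U=q,\qquad \nu f_U^2\le q.$$

Each $U$ is an intersection of $K-1$ sets from the class in Lemma 1, allowing repetitions. Approximate each of these to within $\eta^2/(8K)$ in $L_1$ by Haussler's theorem, and approximate the scalar $q/\nu(U)$ to within $\eta^2/8$. This approximates $f_U$ to within $\eta^2/4$ in $L_1$, and hence to within $\eta/2$ in $L_2$. So, under every probability measure, $\mathcal F$ contains an $\eta$-net in $L_2$ of size at most $(C_2K/\eta)^{C_2KN}$.

Since $K\le1/s$, $q\ge s/2$ and $s\le1/2$,
$$J=C_2KN\log(C_2K/\sqrt q)\le C_3KN\log(1/s)=C_3H.$$
The other two cited inequalities and (6) now give $Z\le\gamma/2$ with probability at least $1-e^{-L}$, for large $C$. On that event $\hat\nu(U)\ge\hat\nu f_U\ge q-\gamma/2$, which is (7). ∎

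### A.4 Proof of Theorem 2

Choose $\mathcal Q$ attaining $\Gamma$, enlarged if necessary so that $|\mathcal Q|=K-1$. Let each $G_A$ keep the intended preference with probability $1-p$, and otherwise draw a preference uniformly from $\mathcal Q$.

Fix $A$ with $\pi(A)>0$. Then
$$q_A:=\nu(U(\mathcal Q)\mid A)\le(1-p)\Gamma\le p.$$
The distribution of the choice from $A$ can thus be written as $(1-q_A)c'+q_Ac''$, where $c'$ is supported on choices explained by $\mathcal Q$. Some distribution $\mu_A'$ on $\mathcal Q$ induces $c'$, and some distribution $\eta_A$ on all preferences induces $c''$.

Let $G_A'$ keep the intended preference with probability $1-q_A$, and otherwise draw from $\eta_A$. At menus with $\pi(A)=0$, take any $\mu'_A$ on $\mathcal Q$ and no errors. The model $(\mathcal Q,\pi,\mu',G')$ has error bound $p$ and generates $\nu$. ∎

### A.5 Proof of Theorem 3

Any distribution on observations whose support is explained by $\mathcal Q$ arises from an error-free model with preference set $\mathcal Q$. To see this, assign to each observation a preference that explains it. It therefore suffices to construct distributions on observations.

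I construct one distribution $\nu_0$ that needs $K$ preferences and a family $\nu_\theta$ that needs $K-1$. I then show that samples from $\nu_0$ are hard to distinguish from samples from a randomly chosen $\nu_\theta$.

**Parameters.** Set
$$B=\Big\lfloor\frac{K-1}2\Big\rfloor,\quad m=\Big\lfloor\min\Big\{\frac1{8s},\sqrt{\frac N{8K}}\Big\}\Big\rfloor,\quad R=\Big\lfloor\frac N{8m}\Big\rfloor,\quad M=mR.$$
Then $B\ge K/4$, $m\ge3$, $R\ge Km$ and $N/16\le M\le N/8$. Also $\min\{N/K,1/s\}\le8(m+1)^2\le m^5$. The bound on $n$ therefore gives
$$\tau:=\frac{2sn}{BM}\le\frac{\log m}{20}. \tag{8}$$

**Alternatives.** Write $[j]=\{1,\dots,j\}$. Designate the following distinct alternatives:

* *anchors* $a_1,\dots,a_{K-1}$;
* *markers* $b_0,\dots,b_m$;
* a set of $M$ *items*;
* for each *slot* $t\in[m]$ and each $r\in[R]$, two *pairs* $\{y_{tr}^+,y_{tr}^-\}$ and $\{z_{tr}^+,z_{tr}^-\}$.

These number $K+m+5M\le K+6M\le N$. For each *block* $i\in[B]$, let $W_i$ consist of all anchors except $a_{2i-1}$ and $a_{2i}$.

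**The distribution $\nu_0$.** For each block $i$, include three types of observation.

1. For each item $v$ and each $t=0,\dots,m$, the observation $(b_t,\{b_t,v\}\cup W_i)$. Add $a_{2i-1}$ to the menu if $t=0$, and add $a_{2i}$ if $t=m$. Each has mass $s/(BM)$.

2. For each pair $\{x^+,x^-\}$, with $t$ its slot, the two observations $(x^\pm,\{x^+,x^-,b_{t-1},b_t\}\cup W_i)$. Each has mass $s/(BR)$.

3. For each item $v$, slot $t$, indices $r,r'\in[R]$ and signs $\sigma,\sigma'$, the observation $(v,\{v,y_{tr}^\sigma,z_{tr'}^{\sigma'}\}\cup W_i)$. Each has mass $s/(2BMR^2)$.

These observations are all distinct. Summed over blocks, the three types have masses $(m+1)s$, $4ms$ and $2ms$. The remaining mass is at least $1/8-s\ge(K-1)s$. Divide it equally among the *anchor observations* $(a_j,X)$, so that each has mass at least $s$.

**Lemma 2.** *If $|\mathcal Q|\le K-1$, then $\nu_0(U(\mathcal Q))\ge s$.*

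*Proof.* We may assume that all anchor observations are explained. Then $\mathcal Q=\{Q_1,\dots,Q_{K-1}\}$, where $Q_j$ ranks $a_j$ first. Fix a block $i$. Its observations can be explained only by $Q=Q_{2i-1}$ or $Q'=Q_{2i}$. It suffices to show that this block has unexplained mass at least $s/B$.

Call an item *good* if all its type 1 observations in the block are explained. Call a pair *good* if both its type 2 observations in the block are explained.

Let $v$ be good. Because of the added anchors, $b_0\,Q'\,v$ and $b_m\,Q\,v$. For every other $t$, either $b_t\,Q\,v$ or $b_t\,Q'\,v$. Let $t(v)$ be the least $t\ge1$ with $b_t\,Q\,v$. Then
$$b_{t(v)}\,Q\,v\qquad\text{and}\qquad b_{t(v)-1}\,Q'\,v.$$

In a good pair of slot $t$, one member is $Q$-maximal in the type 2 menu and the other is $Q'$-maximal. Call them the $Q$-winner and the $Q'$-winner. If $t=t(v)$, the $Q$-winner beats $v$ under $Q$, and the $Q'$-winner beats $v$ under $Q'$.

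Consider the $MR^2$ triples $(v,r,r')$. Call a triple *intact* if $v$ is good and the pairs $y^\pm_{t(v)r}$ and $z^\pm_{t(v)r'}$ are good. An intact triple yields two unexplained observations of type 3, obtained by combining the $Q$-winner of either pair with the $Q'$-winner of the other. Their total mass is $s/(BMR^2)$, and different triples yield different observations. If all triples are intact, these masses sum to $s/B$.

An item that is not good spoils $R^2$ triples, of total value $s/(BM)$. It also has an unexplained type 1 observation of that mass. A pair that is not good spoils at most $MR$ triples, of total value at most $s/(BR)$. It also has an unexplained type 2 observation of mass $s/(BR)$. So the unexplained mass in the block is always at least $s/B$. ∎

**The distributions $\nu_\theta$.** The parameter $\theta$ specifies, for each block $i$, labels $\ell_i(v)\in[m]$ for all items, and signs $\xi_{itr},\zeta_{itr}\in\{\pm1\}$ for all $t$ and $r$. In block $i$, place alternatives on the real line as follows:

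* $b_t$ is at $t$, and item $v$ is at $\ell_i(v)-1/2$;
* $y_{tr}^\sigma$ is at $t+1/4$ if $\sigma=\xi_{itr}$, and at $t-5/4$ otherwise;
* $z_{tr}^\sigma$ is placed in the same way, using $\zeta_{itr}$.

Let $Q_{2i-1}$ rank $a_{2i-1}$ first, then the placed alternatives from right to left, and then everything else. Let $Q_{2i}$ rank $a_{2i}$ first, then the placed alternatives from left to right, and then everything else. Break ties arbitrarily. If $K-1$ is odd, add a preference that ranks $a_{K-1}$ first. Call the resulting set of $K-1$ preferences $\mathcal Q_\theta$.

This set explains all anchor observations. It explains type 1 because no item shares a position with a marker, and all items lie between $b_0$ and $b_m$. It explains type 2 because the members of a pair are the two extremes of their menu.

It misses a type 3 observation exactly when $v$ lies between the other two placed alternatives, that is, when
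$$\ell_i(v)=t\qquad\text{and}\qquad\sigma\sigma'\xi_{itr}\zeta_{itr'}=-1. \tag{9}$$

Each type 3 menu contains just one item. So adding a preference that ranks all items on top explains the whole support of $\nu_0$. By Lemma 2, **$\nu_0$ is an error-free model with $K$ preferences and $\Delta\ge s$.**

Now let $\phi(\ell,t)=1$ if $\ell=t$, and $\phi(\ell,t)=-1/(m-1)$ otherwise. On type 3 observations define
$$h_\theta=\sigma\sigma'\,\xi_{itr}\,\zeta_{itr'}\,\phi(\ell_i(v),t),$$
and set $h_\theta=0$ elsewhere. We have $|h_\theta|\le1$, and summing over $\sigma$ shows that $\mathbb E_{\nu_0}h_\theta=0$. So $\nu_\theta=(1+h_\theta)\nu_0$ is a probability distribution.

This distribution vanishes wherever (9) holds, so $\mathcal Q_\theta$ explains its support. Any $K-2$ preferences miss an anchor observation. Hence **$\nu_\theta$ is an error-free model with $K-1$ preferences and $\Delta\ge s$.**

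**Lemma 3.** *Draw all coordinates of $\theta$ independently and uniformly. The total variation distance between $\nu_0^n$ and $\mathbb E_\theta\,\nu_\theta^n$ is less than $0.11$.*

*Proof.* Let $\chi^2$ be the chi-squared divergence of the mixture from $\nu_0^n$. Let $\theta'=(\ell',\xi',\zeta')$ be an independent copy of $\theta$. Expanding the square of the likelihood ratio gives
$$1+\chi^2=\mathbb E\big(1+\mathbb E_{\nu_0}h_\theta h_{\theta'}\big)^n\le\mathbb E\exp\big(n\,\mathbb E_{\nu_0}h_\theta h_{\theta'}\big).$$

Define
$$\alpha_{it}=\frac1R\sum_r\xi_{itr}\xi'_{itr},\qquad \beta_{it}=\frac1R\sum_r\zeta_{itr}\zeta'_{itr},$$
$$S_{iv}=\sum_t\alpha_{it}\beta_{it}\,\phi(\ell_i(v),t)\,\phi(\ell_i'(v),t).$$
Summing over the type 3 observations gives $n\,\mathbb E_{\nu_0}h_\theta h_{\theta'}=\tau\sum_{i,v}S_{iv}$.

*Averaging over labels.* Condition on all signs. The $S_{iv}$ are then independent with mean zero. Since $\sum_t\phi(\ell,t)^2=m/(m-1)\le2$, Cauchy–Schwarz gives $|S_{iv}|\le2$.

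For uniform $\ell$, the expectation $\mathbb E\,\phi(\ell,t)\phi(\ell,t')$ equals $1/(m-1)$ if $t=t'$, and $-1/(m-1)^2$ otherwise. The symmetric matrix of the squares of these numbers has row sums $m/(m-1)^3\le8/m^2$. Hence
$$\mathbb E[S_{iv}^2\mid\text{signs}]\le\frac8{m^2}\sum_t\alpha_{it}^2\beta_{it}^2.$$

Apply $e^x\le1+x+\tfrac12x^2e^{|x|}$ to each $\tau S_{iv}$, and multiply over the blocks and the $M=mR$ items:
$$\mathbb E\Big[\exp\Big(\tau\sum_{i,v}S_{iv}\Big)\,\Big|\,\text{signs}\Big]\le\exp\Big(\kappa R\sum_{i,t}\alpha_{it}^2\beta_{it}^2\Big),\qquad\kappa:=\frac{4\tau^2e^{2\tau}}m.$$
By (8) and the inequality $\log m\le m^{0.45}$, we have $\kappa\le1/100$.

*Averaging over signs.* The variables $\alpha_{it},\beta_{it}$ are independent, and each is an average of $R$ independent uniform signs. If $\alpha$ is such an average and $G$ is an independent standard normal variable, then for $0\le c\le1/4$,
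$$\mathbb Ee^{cR\alpha^2}=\mathbb Ee^{\sqrt{2cR}\,G\alpha}\le\mathbb Ee^{cG^2}=(1-2c)^{-1/2}\le e^{2c}.$$

Use this first with $c=\kappa\beta_{it}^2$, conditionally on $\beta_{it}$, and then with $c=2\kappa/R$:
$$\mathbb Ee^{\kappa R\alpha_{it}^2\beta_{it}^2}\le\mathbb Ee^{2\kappa\beta_{it}^2}\le e^{4\kappa/R}.$$

There are $Bm\le R$ indices $(i,t)$, so $1+\chi^2\le e^{0.04}$. The total variation distance is at most $\tfrac12\sqrt{\chi^2}<0.11$. ∎

The correct answer is $K$ under $\nu_0$ and $K-1$ under every $\nu_\theta$. By Lemma 3, an estimator's error probability under $\nu_0$ and its average error probability under $\nu_\theta$ sum to more than $0.89$. One of these models therefore has error probability greater than $0.4$. ∎

### A.6 Proof of Theorem 4

The set $\mathrm{TH}$ is convex, lies in $[0,1]^n$, contains $0$ and the unit vectors, and admits polynomial-time weak separation. A polynomial-time computable convex function can therefore be minimized over it to within $1/2$ in polynomial time (Grötschel et al., 1988, Sections 4.3 and 9.3). This proves the bound on running time.

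I next show that
$$\tilde\varepsilon_k(D)\le\varepsilon_k(D)\ \text{ for all }k,\qquad \tilde\varepsilon_k(D)\ge g(D)\ \text{ for }k<K. \tag{10}$$

The observations explained by one preference contain no edge. Their indicator vector $z$ thus lies in $\mathrm{TH}$, with $Y=(1,z)(1,z)^\top$. Averaging these vectors over an optimal list of $k$ preferences proves the first inequality. In particular $\tilde\varepsilon_n=0$, so $\tilde K$ is well defined.

For the second inequality, a $K$-violation $S$ is a clique. Evaluating the quadratic form of $Y$ at $e_0-\sum_{i\in S}e_i$ gives $\sum_{i\in S}z_i\le1$. So $S$ contributes at least $K-k\ge1$ to the objective. Summing over disjoint violations proves (10).

Write $T_n=T(n,\log(4n))$. By (10), $\tilde K=K$ on every data set with
$$\varepsilon(D,\mathcal P)\le T_n\qquad\text{and}\qquad g(D)>T_n+1.$$
By Bernstein's inequality, the first event has probability at least $1-1/(4n)$.

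For the second event, use the definition of $d$ to fix $j$ such that $d_j:=\mathbb E\,g(D_j^*)/j$ satisfies $(1-p)d_j>\tilde p$. Since $\nu\ge(1-p)\nu^*$, we can generate $D$ by drawing each observation from $\nu^*$ with probability $1-p$, and from some other distribution otherwise.

Split the draws from $\nu^*$ into batches of size $j$, discarding the remainder. Violations in different batches are disjoint, so the law of large numbers gives
$$\liminf_{n\to\infty} g(D)/n\ge(1-p)d_j>\tilde p\quad\text{almost surely}.$$
Since $T_n/n\to\tilde p$, the second event also has probability tending to one. ∎

# References

Apesteguia, J. and M. A. Ballester (2010): "The Computational Complexity of Rationalizing Behavior," *Journal of Mathematical Economics*, 46.

Blais, E., R. Ferreira Pinto Jr., and N. Harms (2021): "VC Dimension and Distribution-Free Sample-Based Testing," *STOC*; arXiv:2012.03923.

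Bousquet, O. (2002): "A Bennett Concentration Inequality and Its Application to Suprema of Empirical Processes," *Comptes Rendus Mathématique*, 334.

Chambers, C. P., F. Echenique, and N. S. Lambert (2021): "Recovering Preferences from Finite Data," *Econometrica*, 89.

Chen, M., C. Gao, and Z. Ren (2018): "Robust Covariance and Scatter Matrix Estimation under Huber's Contamination Model," *Annals of Statistics*, 46.

Chen, X., R. Ferreira Pinto Jr., N. Harms, S. Patel, and R. A. Servedio (2026): "Distribution-Free Halfspace Testing with Samples," arXiv:2608.11346.

Chernozhukov, V., D. Chetverikov, and K. Kato (2014): "Gaussian Approximation of Suprema of Empirical Processes," *Annals of Statistics*, 42.

Donoho, D. L. (1988): "One-Sided Inference about Functionals of a Density," *Annals of Statistics*, 16.

Feldman, V., W. Perkins, and S. Vempala (2018): "On the Complexity of Random Satisfiability Problems with Planted Solutions," *SIAM Journal on Computing*, 47.

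Graham, R. L., A. C. Yao, and F. F. Yao (1980): "Information Bounds Are Weak in the Shortest Distance Problem," *Journal of the ACM*, 27.

Grötschel, M., L. Lovász, and A. Schrijver (1988): *Geometric Algorithms and Combinatorial Optimization*, Springer.

Haussler, D. (1995): "Sphere Packing Numbers for Subsets of the Boolean $n$-Cube with Bounded Vapnik–Chervonenkis Dimension," *Journal of Combinatorial Theory, Series A*, 69.

Houtman, M. and J. Maks (1985): "Determining All Maximal Data Subsets Consistent with Revealed Preference," *Kwantitatieve Methoden*, 19.

Kalai, G., A. Rubinstein, and R. Spiegler (2002): "Rationalizing Choice Functions by Multiple Rationales," *Econometrica*, 70.

Kuryatnikova, O., R. Sotirov, and J. Vera (2022): "The Maximum $k$-Colorable Subgraph Problem and Related Problems," *INFORMS Journal on Computing*, 34; arXiv:2001.09644.

Liang, A. (2019): "Inference of Preference Heterogeneity from Choice Data," *Journal of Economic Theory*, 179, 275–311.

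Lovász, L. (1979): "On the Shannon Capacity of a Graph," *IEEE Transactions on Information Theory*, 25.

Seshadri, A. and J. Ugander (2019): "Fundamental Limits of Testing the Independence of Irrelevant Alternatives in Discrete Choice," *ACM EC*; arXiv:2001.07042.
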